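# Efficient estimation after factor selection in factorial designs with few replicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a sparse working model has been selected in a $2^K$ factorial experiment, restricted least squares gives all treatment combinations equal weight. Weighting by precision would be preferable, but a fixed number $n$ of replicates cannot estimate the variance of a treatment combination consistently. We determine how much of the gain can be recovered under randomization alone, with no model for the shapes of the outcome distributions. We assume equal replication, bounded fourth moments, variances bounded away from zero, and a correct working model that involves a fraction of the factors below one third. When the mix of outcome distributions stabilizes as $K\to\infty$, we find the exact local asymptotic minimax variance for every $n$. For $n\ge2$ it is attained by a weighted regression in which the weight of a unit is a learned function of the other replicates in its arm. The resulting interval is asymptotically valid and asymptotically no longer than the restricted least squares interval, and two replicates can already make it strictly shorter. For limiting distributions with bounded standardized densities and variance ratio at most $\kappa$, the worst-case efficiency relative to known variances has order $\kappa^{-(5-n)/4}$ for $n\le4$, order $1/\log\kappa$ for $n=5$, and order one for $n\ge6$.

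## 1. Introduction

### 1.1. Many arms, few replicates and unequal variances

Shi, Wang and Ding (2023) developed a design-based theory of forward selection for factorial experiments with many treatment combinations, or arms, and as few as two units per arm. After selection they estimate causal parameters by restricted least squares (RLS), which borrows strength across arms. They compare RLS with the plug-in estimator and note that unequal variances can reverse the comparison. This raises a question that the comparison does not settle: once the working model is known, what is the best possible precision?

If the arm variances were known, generalized least squares would be the natural answer. With few replicates there are two obstacles. The variances cannot be estimated one at a time. Moreover, the sample mean and sample variance of a skewed arm are dependent, so weighting by inverse sample variances creates a bias that does not average out (Carroll and Cline, 1988). The design-based framework gives no reason to assume symmetry.

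One might conclude that equal weights cannot be improved without a variance model. We show that they can, and we find the exact limit of the improvement.

### 1.2. Contributions and related literature

We make three contributions.

First, we derive the efficiency bound for each fixed number of replicates (Theorem 1). Combining small samples of unequal precision is a classical problem (Bartlett, 1936; Cochran, 1937; Neyman and Scott, 1948). The closest efficiency theory treats incidental parameters within a specified family of distributions, such as normal arms with unknown variances (Bickel and Klaassen, 1986; van der Vaart, 1988; Strasser, 1996). We borrow from it the device of describing the incidental parameters by their empirical distribution. In our problem the incidental parameter is the whole outcome distribution of an arm, and the population is finite. Recent efficiency bounds for experiments (Armstrong, 2022; Bai et al., 2023; Kim, 2026) concern a fixed number of arms and sampled units. We know of no earlier bound for bounded replication and unrestricted shapes.

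Second, we give one estimator that attains the bound without knowing the outcome distributions, together with a conservative interval (Theorem 2). The guarantees for earlier estimated-weight methods rely on normal or symmetric errors (Fuller and Rao, 1978; Carroll and Cline, 1988; Hooper, 1993), or on learning the variance as a function of regressors (Robinson, 1987). Our estimator uses two known ideas. One is to hold out a replicate and learn from its siblings, as Ignatiadis et al. (2023) do for empirical Bayes estimation of means. The other is a regularized choice among infinitely many moment conditions (Carrasco and Florens, 2000; Bennett and Kallus, 2023).

Third, we determine what each additional replicate buys in the worst case, for distributions with bounded standardized densities (Theorem 3). Six replicates are necessary and sufficient to guarantee a fixed fraction of the known-variance precision, whatever the variance ratio. Three suffice for an analyst who may assume normality.

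### 1.3. Notation

Write $[K]=\{1,\dots,K\}$. For $e\in\mathbb R^n$, let $e_{-j}$ be $e$ with coordinate $j$ removed. A function is *symmetric* if permuting its arguments does not change it. The variable $Z$ is standard normal, with quantiles $z_\alpha$. Limits are taken as $K\to\infty$ unless stated otherwise. Constants $C$ do not depend on $K$ and may change from line to line.

## 2. Setup

### 2.1. Potential outcomes and the working model

There are $Q=2^K$ arms $z\in\{-1,1\}^K$ and $N=nQ$ units. The *table* of potential outcomes $Y_i(z)$ is fixed, with column means $\bar Y(z)$. Complete randomization assigns $n$ units to each arm and is the only source of randomness. Let $y_z\in\mathbb R^n$ collect the outcomes observed in arm $z$.

For $\mathcal K\subseteq[K]$, define the contrast $g_{\mathcal K}(z)=\prod_{k\in\mathcal K}z_k$ and the factorial effect $\tau_{\mathcal K}=Q^{-1}\sum_zg_{\mathcal K}(z)\bar Y(z)$. A working model $\mathbb M$ is a collection of such sets.

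**Condition 1 (Replication and sparsity).** The number $n$ is fixed, and $\tau_{\mathcal K}=0$ for $\mathcal K\notin\mathbb M$. All members of $\mathbb M$ are subsets of a set of factors $\mathcal A$ with $\limsup|\mathcal A|/K<1/3$.

The default choice of $\mathcal A$ is the set of factors that appear in $\mathbb M$. Both sets may grow with $K$. Write $\tau=(\tau_{\mathcal K})_{\mathcal K\in\mathbb M}$. Any parameter $\sum_zf(z)\bar Y(z)$ equals
$$\gamma=c^\top\tau,\qquad c_{\mathcal K}=\sum_zf(z)g_{\mathcal K}(z).$$
Factorial effects and single arm means are examples. We allow any sequence of nonzero vectors $c$.

### 2.2. Cells and restricted least squares

A *cell* $x$ is the set of arms with given levels of the factors in $\mathcal A$. There are $H=2^{|\mathcal A|}$ cells, each with $m=Q/H$ arms. The arms in cell $x$ share a mean $\mu_x$. Let $X$ be the $H\times|\mathbb M|$ matrix with entries $g_{\mathcal K}(x)$, so that $\mu=X\tau$ and $X^\top X=HI$.

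Let $\bar y_x$ be the mean outcome in cell $x$, and let $\bar S_x$ be the average of its within-arm sample variances. The RLS estimator and variance estimator of Shi, Wang and Ding (2023) become
$$\hat\gamma_{\mathrm R}=\sum_xa^{\mathrm R}_x\bar y_x,\qquad \hat v_{\mathrm R}^2=\frac1{nm}\sum_x(a^{\mathrm R}_x)^2\bar S_x,\qquad a^{\mathrm R}=Xc/H .$$
For a positive vector $u=(u_x)$, define
$$V(u)=\frac{c^\top\{X^\top\mathrm{diag}(u)X\}^{-1}c}{nm}=\frac1{nm}\min\Big\{\sum_x\frac{a_x^2}{u_x}:X^\top a=c\Big\}.\tag{1}$$
This is the Gauss–Markov variance when each unit in cell $x$ carries information $u_x$ about $\mu_x$. The minimizer is $a(u)=\mathrm{diag}(u)X\{X^\top\mathrm{diag}(u)X\}^{-1}c$.

### 2.3. Outcome distributions within a cell

Let $F_z$ be the distribution of $Y_i(z)-\bar Y(z)$ over the $N$ units. Let $\mathcal F(C_0)$ be the weakly compact set of distributions with mean zero, variance at least $1/C_0$ and fourth moment at most $C_0$.

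**Condition 2 (Moments).** For a constant $C_0$, every $F_z$ lies in $\mathcal F(C_0)$.

This is weaker than Condition 3 of Shi, Wang and Ding (2023). It places no restriction on the association between potential outcomes in different arms.

A *profile* is a probability measure on some $\mathcal F(C_0)$. The empirical profile of cell $x$ is $\Pi_{N,x}=m^{-1}\sum_{z\in x}\delta_{F_z}$. It records which distributions occur in the cell, but not which arm has which. Let $\mathrm{dist}$ be the Prokhorov distance between profiles, based on the Lévy distance between distributions.

**Condition 3 (Limiting profiles).** There is a fixed finite set $\mathcal P$ of profiles, and each cell has a profile $\Pi_x\in\mathcal P$, such that $\max_x\mathrm{dist}(\Pi_{N,x},\Pi_x)\to0$.

If $|\mathcal A|$ is bounded, compactness shows that every sequence satisfying Condition 2 has a subsequence satisfying Condition 3. We use Condition 3 to state the efficiency bound. Valid inference does not require it.

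## 3. The efficiency bound

### 3.1. The information in $n$ replicates

Given a profile $\Pi$, draw $F\sim\Pi$ and then draw $e_1,\dots,e_n$ independently from $F$. Let $\sigma^2$ be the variance of $F$. For a symmetric function $w$ on $\mathbb R^{n-1}$, put
$$\psi_w(e)=\frac1n\sum_{j=1}^ne_j\,w(e_{-j}).$$
No residual enters its own weight, so $\psi_w$ has mean zero under every $F$, however skewed. Define
$$I_n(\Pi)=\sup_w\big\{2\,\mathbb Ew(e_{-1})-n\,\mathbb E\psi_w(e)^2\big\},\tag{2}$$
where the supremum is over symmetric $w$ with $\mathbb Ew(e_{-1})^2<\infty$. For $n=1$ the weight is a constant, and $I_1=1/\mathbb E\sigma^2$ is the information of equal weighting. Weighting by known variances gives $I_\infty=\mathbb E\sigma^{-2}$.

For $n\ge2$, let $T_Fw=\int u\,w(u,e_3,\dots,e_n)\,dF(u)$. Expanding the square gives
$$n\,\mathbb E\psi_w^2=\mathbb E(\sigma^2w^2)+(n-1)\,\mathbb E(T_Fw)^2,\tag{3}$$
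and therefore
$$I_n=I_\infty-\inf_w\big[\mathbb E\{\sigma^2(w-\sigma^{-2})^2\}+(n-1)\,\mathbb E(T_Fw)^2\big].\tag{4}$$
The first loss in (4) is the error in predicting the precision of an arm from $n-1$ replicates. The second arises from correlation between the weighted replicates. If every $F$ is symmetric about zero, the weight $1/\mathbb E(\sigma^2\mid e_{-1})$ minimizes the first loss. It is also even in each argument, so the second loss vanishes and
$$I_n=\mathbb E\{1/\mathbb E(\sigma^2\mid e_{-1})\}.\tag{5}$$

**Proposition 1.** For every profile, $I_1\le I_2\le\dots\le I_\infty$, and $I_\infty-I_n=O(1/n)$ as $n\to\infty$. Moreover, $I_2>I_1$ if and only if $\sigma^2$ is not almost surely constant.

**Example 1 (Three-point ratings).** Suppose a residual equals $\pm1$ with probability $q/2$ each and is zero otherwise. Half of the arms have $q=0.1$ and half have $q=0.9$. Formula (5) gives
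$$I_1=2,\qquad I_2=\frac{0.25}{0.41}+\frac{0.25}{0.09}\approx3.39,\qquad I_3\approx4.56,\qquad I_\infty\approx5.56 .$$
With two replicates, the information exceeds that of equal weighting by 69%.

### 3.2. A design-based lower bound

Define
$$v_*^2=V\big((I_n(\Pi_x))_x\big).$$
A *loss* is a bounded, nonnegative, even, lower semicontinuous function $\ell$ that is nondecreasing on $[0,\infty)$.

**Theorem 1 (Efficiency bound).** Fix $n\ge1$, sequences $\mathbb M,\mathcal A,c$ as in Condition 1, and an assignment of profiles $\Pi_x$ from a finite set $\mathcal P$. Fix any sequence $\tau^0\in\mathbb R^{\mathbb M}$ and any loss $\ell$. For every sequence of estimators $\tilde\gamma$, there are tables satisfying Conditions 1–3 with these profiles, and with $\|\tau-\tau^0\|\le N^{-1/2}\log N$, such that
$$\liminf\ \mathbb E\,\ell\{(\tilde\gamma-\gamma)/v_*\}\ge\mathbb E\,\ell(Z).$$

The estimator may be nonlinear or biased, and it may depend on $\mathbb M$, $\tau^0$ and the profiles. It is not told how the distributions are arranged among the arms of a cell, or how the columns of the table are associated.

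The theorem also bounds interval lengths. Suppose that along all these sequences of tables an interval has asymptotic coverage at least $1-\alpha$, and has length at most $2av_*$ with probability tending to one. Applying Theorem 1 to its midpoint, with $\ell(u)=1\{|u|>a\}$, gives $a\ge z_{1-\alpha/2}$.

## 4. Efficient inference after selection

### 4.1. Regression with leave-one-out weights

Let $n\ge2$. Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathbb R^{n-1}$ with kernel
$$k(u,u')=1+\sum_\varsigma\exp(-\|u-\varsigma u'\|^2),$$
where $\varsigma$ runs over permutations of the coordinates. Its elements are symmetric functions, and it contains the constants.

**Algorithm 1 (Leave-one-out weighted least squares).**

1. For each cell $x$ and arm $z\in x$, form the residual vector $\hat e_z=y_z-\bar y_x\mathbf 1$.
2. With $\lambda=1/K$, let $\hat w_x$ maximize over $w\in\mathcal H$
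$$\frac1m\sum_{z\in x}\Big\{\frac2n\sum_{j=1}^nw(\hat e_{z,-j})-n\,\psi_w(\hat e_z)^2\Big\}-\lambda\|w\|_{\mathcal H}^2 .$$
3. Give replicate $j$ of arm $z\in x$ the weight $w_{zj}=\hat w_x(\hat e_{z,-j})$. With $g_z=(g_{\mathcal K}(z))_{\mathcal K\in\mathbb M}$ and $W=\sum_{z,j}w_{zj}g_zg_z^\top$, return
$$\hat\gamma=c^\top W^{-1}\sum_{z,j}w_{zj}g_zy_{zj},\qquad \hat v^2=c^\top W^{-1}c .$$

Step 2 is a penalized sample version of (2) and reduces to one linear system per cell. Individual weights may be negative. Their sum in every cell is positive, so $W$ is positive definite (Section A.4).

### 4.2. Theoretical properties

**Theorem 2 (Validity and efficiency).** Let $n\ge2$, and assume Conditions 1 and 2.

(i) There are nonrandom $\rho_N\in[0,1]$ such that the Lévy distance between the law of $(\hat\gamma-\gamma)/\hat v$ and $\mathcal N(0,\rho_N^2)$ tends to zero. Hence $\hat\gamma\pm z_{1-\alpha/2}\hat v$ has asymptotic coverage at least $1-\alpha$.

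(ii) We have $\hat v^2\le\{1+o_P(1)\}\hat v_{\mathrm R}^2$.

(iii) If Condition 3 also holds, then
$$\hat v^2\le\{1+o_P(1)\}v_*^2,\qquad \frac{\hat v^2}{\hat v_{\mathrm R}^2}\le\max_{\Pi\in\mathcal P}\frac{I_1(\Pi)}{I_n(\Pi)}+o_P(1),$$
and $\limsup\mathbb E\,\ell\{(\hat\gamma-\gamma)/v_*\}\le\mathbb E\,\ell(Z)$ for every loss $\ell$.

Three comments follow.

First, part (iii) holds along every sequence of tables with the given profiles. Together with Theorem 1, it identifies $v_*^2$ as the exact local asymptotic minimax variance. If the variance is nonconstant under each profile in $\mathcal P$, Proposition 1 shows that the RLS interval is too long by a factor bounded away from one, even when $n=2$.

Second, the theorem remains true when Algorithm 1 is run on a selected model $\hat{\mathbb M}$ and its factors, provided $\mathbb P(\hat{\mathbb M}=\mathbb M)\to1$. The two versions of the procedure then agree with probability tending to one. Theorem 1 of Shi, Wang and Ding (2023) supplies this property for forward selection under their Conditions 1–4, when the search reaches the highest order of a nonzero effect.

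Third, $\rho_N$ can be less than one because of the usual finite-population correction, which neither $\hat v$ nor $\hat v_{\mathrm R}$ subtracts. Part (ii) compares interval lengths. It does not order the true randomization variances at every table.

## 5. The value of each replicate

Suppose all cells have the same profile. By (1), the best attainable efficiency relative to known-variance weighting is then $I_n/I_\infty$ for every target. Scale the outcomes so that the variances lie in $[1,\kappa]$. By the Kantorovich inequality, the worst-case efficiency of equal weighting is $4\kappa/(1+\kappa)^2$, regardless of $n$.

Fix $L\ge(2\pi)^{-1/2}$. Let $\mathcal E_n(\kappa)$ be the infimum of $I_n/I_\infty$ over profiles under which $\sigma^2\in[1,\kappa]$ and $F$ has a density bounded by $L/\sigma$. The distributions may be skewed and may differ in shape.

**Theorem 3 (Worst-case efficiency).** For $\kappa\ge2$, up to constants depending only on $n$ and $L$, the order of $\mathcal E_n(\kappa)$ is as follows.

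| $n$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| $\mathcal E_n(\kappa)$ | $\kappa^{-1}$ | $\kappa^{-3/4}$ | $\kappa^{-1/2}$ | $\kappa^{-1/4}$ | $1/\log\kappa$ | $1$ |

The same orders hold for the infimum over profiles of normal distributions. For $n\ge6$, that infimum decreases to $(n-5)/(n-3)$ as $\kappa\to\infty$.

The constant $(n-5)/(n-3)$ is the classical efficiency of inverse sample variance weights for normal arms (Cochran, 1937; Carroll and Cline, 1988). Within the normal model those weights are suboptimal, since the estimator of Bartlett (1936) and Neyman and Scott (1948) has efficiency $(n-2)/n$ for $n\ge3$. Theorems 1 and 3 show that this better guarantee cannot survive arbitrarily small departures from normality. Once such departures are allowed, Cochran's constant is the best possible guarantee at normal profiles, and no positive guarantee uniform in $\kappa$ exists for $n\le5$.

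## 6. Discussion

Replicates in a large factorial experiment are useful for more than variance estimation. Under Conditions 1–3, their value for estimating causal parameters is exactly $I_n$.

The bound is minimax over arrangements of distributions within a cell. If some unselected factors are believed to control the variances, they can be added to $\mathcal A$, and the theorems apply to the finer cells as long as Condition 1 holds. We do not cover unequal replication, or working models that involve a third or more of the factors. The kernel and penalty in Algorithm 1 were chosen to keep the proof simple, and we have not studied their finite-sample performance.

---

# Supplementary material

Section A.1 contains two results on complete randomization. Sections A.2–A.5 prove the results of the paper in order.

## A. Proofs

### A.1. Preliminaries: nonlinear statistics of small arms

Consider symmetric functions $\phi$ of $n$ unit labels, with values in a Hilbert space. Let $\mathbb E_0$ denote expectation when the labels are independent and uniform on $[N]$. Say that $\phi$ has *$p$-size at most $B$* if
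$$\|\phi(i_1,\dots,i_n)\|\le\sum_jb(i_j)\quad\text{for some } b\ge0 \text{ with }\mathbb E_0b^p\le B^p .$$
Call $\phi$ *degenerate* if $\mathbb E_0(\phi\mid i_1)=0$. As a random variable, $\phi_z$ is evaluated at the units assigned to arm $z$.

**Lemma S1.** Let all the functions below have 2-size at most $B$.

(i) For any set of $m$ arms, $\mathbb E\|m^{-1}\sum_z(\phi_z-\mathbb E_0\phi_z)\|^2\le CB^2/m$.

(ii) Let $U$ be the average of $\phi$ over the $n$-subsets of a simple random sample of $M\ge n$ units. Then $\mathbb E\|U-\mathbb E_0\phi\|^2\le CB^2/M$. If $\phi$ is degenerate, then $\mathbb E\|U\|^2\le CB^2/M^2$.

*Proof.* Center the functions under $\mathbb E_0$ and expand the squares. Each term is an inner product $\Phi$ of two functions, involving at most $2n$ labels drawn without replacement. Under $\mathbb E_0$, let $D$ count the tied pairs among these labels, so that $\mathbb E\Phi=\mathbb E_0(\Phi\mid D=0)$. Given any pattern of ties, each label is uniform, and the conditional mean of $|\Phi|$ is at most $CB^2$. Ties have probability $O(1/N)$, so
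$$|\mathbb E\Phi-\mathbb E_0\Phi|\le CB^2/N .$$
Terms with disjoint arguments have $\mathbb E_0\Phi=0$. The other terms form a fraction $1/m$ in (i) and $O(1/M)$ in (ii). This proves the first two bounds.

Now let $\phi$ be degenerate. Terms sharing two or more arguments form a fraction $O(M^{-2})$. Terms sharing exactly one form a fraction $O(1/M)$ and still have $\mathbb E_0\Phi=0$, so each is $O(B^2/N)$. For disjoint arguments, write $1\{D=0\}=1-D+(D-1)_+$. Degeneracy gives $\mathbb E_0\Phi=\mathbb E_0(\Phi D)=0$, and $D\ge2$ has probability $O(N^{-2})$. Each such term is therefore $O(B^2/N^2)$. ∎

**Lemma S2.** Let $\phi_1,\dots,\phi_Q$ be real, with $\mathbb E_0\phi_u=0$ and 4-size at most $B$. Suppose $NB^4\to0$ and $\sum_u\mathbb E_0\phi_u^2\le1$. Put $h_u(i)=\mathbb E_0(\phi_u\mid i_1=i)$ and
$$\rho_N^2=\sum_u\mathbb E_0\phi_u^2-\frac nQ\,\mathbb E_0\Big(\sum_uh_u\Big)^2 .$$
Then $\rho_N^2\in[0,1]$, and the Lévy distance between the law of $\sum_u\phi_u$ and $\mathcal N(0,\rho_N^2)$ tends to zero.

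*Proof.* The range of $\rho_N^2$ follows from $n\mathbb E_0h_u^2\le\mathbb E_0\phi_u^2$ and the Cauchy–Schwarz inequality.

We use the martingale of remaining means (Serfling, 1974). Reveal the arms in order, and let $\mathbb E_u$ condition on arms $1,\dots,u-1$. The remaining units $R_u$ form a simple random sample of size $M_u=n(Q-u+1)$. For a function $h$ on $[N]$, let $S_u(h)$ be its sum over arm $u$ and $h(R_u)$ its mean over $R_u$. Then
$$h(R_{u+1})-h(R_u)=-\{S_u(h)-\mathbb E_uS_u(h)\}/M_{u+1}.$$
Set $h_u^+=(Q-u)^{-1}\sum_{t>u}h_t$, with $h_Q^+=0$, and $\tilde\phi_u=\phi_u-S_u(h_u^+)$. Since $h_t(R_1)=0$ and $\mathbb E_tS_t(h_t)=nh_t(R_t)$, telescoping gives
$$\sum_u\phi_u=\sum_uD_u+\sum_u\mathbb E_u\{\phi_u-S_u(h_u)\},\qquad D_u=\tilde\phi_u-\mathbb E_u\tilde\phi_u .$$
The functions $\phi_u-S_u(h_u)$ are degenerate. By Lemma S1(ii), the last sum has $L^1$ norm at most $CB\sum_uM_u^{-1}=o(1)$.

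Each $\tilde\phi_u$ has 4-size at most $CB$, so $\sum_u\mathbb ED_u^4\le CNB^4\to0$. Applying Lemma S1(ii) to $\tilde\phi_u$ and $\tilde\phi_u^2$ gives
$$\sum_u\mathbb E\,|\mathbb E_uD_u^2-\mathbb E_0\tilde\phi_u^2|\le CB^2\sum_uM_u^{-1/2}\le CB^2\sqrt N\to0 .$$
Next, $\mathbb E_0\tilde\phi_u^2=\mathbb E_0\phi_u^2-n\mathbb E_0\{2h_uh_u^+-(h_u^+)^2\}$. With $A_u=(\sum_{t\ge u}h_t)^2/(Q-u+1)$ and $A_{Q+1}=0$,
$$2h_uh_u^+-(h_u^+)^2=A_u-A_{u+1}-\frac{(h_u-h_u^+)^2}{Q-u+1}.$$
Hence $\sum_u\mathbb E_0\tilde\phi_u^2=\rho_N^2+O(B^2\log N)$. Apply the martingale central limit theorem along any subsequence on which $\rho_N$ converges. ∎

### A.2. Proof of Proposition 1

The bound $I_n\le I_\infty$ follows from (4). Given a weight $w$ for $n$ replicates, let $w'$ be its average over the ways of deleting one of $n$ arguments. Then $\psi_{w'}$ is the U-statistic with kernel $\psi_w$ based on $n+1$ observations. Conditionally on $F$ the kernel has mean zero, so Hoeffding's variance inequality gives $(n+1)\mathbb E\psi_{w'}^2\le n\mathbb E\psi_w^2$. Since $\mathbb Ew'=\mathbb Ew$, we obtain $I_{n+1}\ge I_n$.

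For the rate, take $w(u)=1/\max\{\|u\|^2/(n-1),1/C_0\}$. This is a Lipschitz function of the mean square, so the first loss in (4) is $O(1/n)$. Also
$$|T_Fw|=\Big|\int u\{w(u,e_3,\dots)-w(0,e_3,\dots)\}\,dF(u)\Big|\le\frac{C_0^2}{n-1}\int|u|^3dF(u),$$
so the second loss is $O(1/n)$.

Finally, take $n=2$ and $w(u)=I_1+tu^2$. By (3), the objective in (2) equals $I_1$ at $t=0$, and its derivative there is $-2\,\mathrm{Var}(\sigma^2)/\mathbb E\sigma^2$. Thus $I_2>I_1$ if $\sigma^2$ is nonconstant. If it is constant, then $I_1=I_\infty$. ∎

### A.3. Proof of Theorem 1

We approximate each profile by a discrete one, find a least favorable path through it, and realize that path by finite populations.

Call a profile *regular* if it has the following properties:

- It has finitely many atoms $F_1,\dots,F_J$, with masses $\pi_1,\dots,\pi_J$.
- Every atom has support exactly $\mathcal Y=\eta\mathbb Z\cap[-R,R]$, for some $R\ge\eta>0$.
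- Every homogeneous polynomial of degree $n$ on $\mathbb R^{\mathcal Y}$ that vanishes at all the atoms vanishes on the hyperplane $\{a:\sum_yya(y)=0\}$.

**Lemma S3.** Every profile $\Pi$ on $\mathcal F(C_0)$ is a weak limit of regular profiles $\Pi_k$ on $\mathcal F(C_1)$ with $\limsup_kI_n(\Pi_k)\le I_n(\Pi)$. The constant $C_1$ depends only on $C_0$.

*Proof.* **Step 1: rounding.** For $\eta\le1$, round each $e_j$ independently to an adjacent point $\tilde e_j$ of $\eta\mathbb Z$, with $\mathbb E(\tilde e_j\mid e_j)=e_j$. This preserves means, cannot decrease variances, and keeps fourth moments bounded. For a weight $w$, let $\bar w(e_{-1})=\mathbb E\{w(\tilde e_{-1})\mid e_{-1}\}$. Then $\mathbb E\{\psi_w(\tilde e)\mid e\}=\psi_{\bar w}(e)$, so rounding cannot increase $I_n$, by Jensen's inequality. The rounded profiles converge to $\Pi$ as $\eta\to0$. We may therefore assume that all distributions live on one lattice $\eta\mathbb Z$.

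**Step 2: regular approximation.** Approximate $\Pi$ by a profile with finitely many lattice atoms. Condition each atom on $[-R,R]$, restore its mean to zero by mixing in a small mass at $\eta$ or $-\eta$, and mix in the uniform distribution on $\mathcal Y$ with weight $R^{-5}$. As $R\to\infty$, the modified atoms converge to the original ones, together with their second and fourth moments.

The mean-zero probability vectors near a modified atom, together with their positive multiples, form an open subset of the hyperplane. A polynomial vanishing there vanishes on the hyperplane. The polynomials of degree $n$ form a finite-dimensional space, so finitely many of these probability vectors already have this property. Splitting the atom among them gives a regular profile. We thus obtain regular profiles $\Pi_k\to\Pi$ on the same lattice.

**Step 3: semicontinuity.** Let $p_k$ and $p$ be the corresponding laws of $e$. Because the lattice is fixed, $p_k\to p$ pointwise and in total variation. Choose $w_k$ within $1/k$ of the supremum for $\Pi_k$, with nonnegative objective. By (3), $\mathbb E_kw_k^2/C_1\le2\mathbb E_kw_k$, so $\mathbb E_kw_k^2\le4C_1^2$.

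Pass to a subsequence that attains the upper limit of $I_n(\Pi_k)$ and on which $w_k$ converges, say to $w$, at every atom of the limiting law of $e_{-1}$. Fatou's lemma gives $\mathbb Ew^2<\infty$ and $\mathbb E\psi_w^2\le\liminf\mathbb E_k\psi_{w_k}^2$. The uniform $L^2$ bound controls the contributions outside large finite sets of atoms, so $\mathbb E_kw_k\to\mathbb Ew$. Hence $\limsup I_n(\Pi_k)\le I_n(\Pi)$. ∎

**Lemma S4.** For a regular profile $\Pi$, let $\sigma_l^2$ be the variance of $F_l$. For small $|t|$, put $F_{l,t}(y)=(1+ty/\sigma_l^2)F_l(y)$, a distribution with mean $t$. There are numbers $b_l$ summing to zero such that the family
$$p_t=\sum_l(\pi_l+tb_l)F_{l,t}^{\otimes n}$$
has Fisher information $\iota\in(0,nI_n(\Pi)]$ at $t=0$.

*Proof.* The score at zero is the symmetric function
$$s_b=s_0+\frac{\sum_lb_lF_l^{\otimes n}}{p_0},\qquad s_0(y)=\frac{\sum_l\pi_l\sigma_l^{-2}F_l^{\otimes n}(y)}{p_0(y)}\sum_jy_j .$$
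Choose $b$, summing to zero, to minimize $\iota=\mathbb Es_b^2$ under $p_0$. The normal equations say that $\int s_b\,dF_l^{\otimes n}$ does not depend on $l$. Its $\pi$-average is $\mathbb Es_b=0$, so it vanishes for every $l$.

By regularity, the polynomial $a\mapsto\sum_ys_b(y)a(y_1)\cdots a(y_n)$ vanishes on the hyperplane. It is therefore divisible by the linear form $\sum_yya(y)$. Comparing symmetric coefficients gives $s_b=n\psi_w$ for some symmetric $w$.

The normal equations also give $\iota=\mathbb E(s_bs_0)$. Under $F_l^{\otimes n}$, the product $y_jw(y_{-j})y_k$ has mean zero for $k\ne j$, and mean $\sigma_l^2\int w\,dF_l^{\otimes(n-1)}$ for $k=j$. Thus $\iota=n\mathbb Ew$. Since also $\iota=n^2\mathbb E\psi_w^2$,
$$I_n(\Pi)\ge2\mathbb Ew-n\mathbb E\psi_w^2=\iota/n .$$
Finally, $y_1$ has mean $t$ under $p_t$, so $\mathbb E(y_1s_b)=1$ and $\iota>0$. ∎

We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that for each $h\in\mathbb R$,
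$$\log(dP_{N,h}/dP_{N,0})=hS_N-h^2/2+o_P(1)$$
under $P_{N,0}$, where $S_N$ converges in distribution to $Z$. If $\theta_N(h)\to h$, then all possibly randomized statistics $T_N$ and all losses $\ell$ satisfy
$$\sup_{\mathcal U\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal U}\mathbb E_{N,h}\,\ell\{T_N-\theta_N(h)\}\ge\mathbb E\ell(Z).\tag{S1}$$

*Proof of Theorem 1.* **Step 1: an independent experiment.** Fix $\epsilon>0$. By Lemma S3, replace each $\Pi\in\mathcal P$ by a regular profile within distance $\epsilon$ whose information is at most $(1+\epsilon)I_n(\Pi)$. The proof of that lemma allows a common $\eta$. Lemma S4 gives each cell a path $p_{x,t}$ with information $\iota_x\le n(1+\epsilon)I_n(\Pi_x)$. Only finitely many paths occur. Put
$$\mathcal I=mX^\top\mathrm{diag}(\iota)X,\qquad v^2=c^\top\mathcal I^{-1}c\ge v_*^2/(1+\epsilon),\qquad \Delta=\mathcal I^{-1}c/v .$$
The eigenvalues of $\mathcal I$ have order $N$. Thus $v\asymp\|c\|/\sqrt N$ and $\|\Delta\|=O(N^{-1/2})$.

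Under $P_{N,h}$, let the vectors $y_z-(X\tau^0)_x\mathbf 1$, for $z\in x$, be independent with laws $p_{x,t_x}$, where $t=hX\Delta$. Then $m\sum_x\iota_xt_x^2=h^2$, and so $\max_x|t_x|\to0$. The probability mass functions are positive and smooth on finite sets. A second-order Taylor expansion and the Lindeberg theorem therefore give the expansion required for (S1).

**Step 2: finite populations.** Round each coordinate of $h\Delta$ to the nearest multiple of $\eta/N$, obtaining $\Delta_h$. Put $t'=X\Delta_h$. Then $Nt'_x\in\eta\mathbb Z$ and $|t'_x-t_x|\le|\mathbb M|/N$. Also $\theta_N(h):=c^\top\Delta_h/v=h+O(\sqrt{|\mathbb M|/N})\to h$.

Construct a random table as follows, independently for each arm $z\in x$.

- Draw an atom $l$ with the mixing probabilities of $p_{x,t'_x}$.
- Form a list of $N$ points of $\mathcal Y$ with counts $NF_{l,t'_x}(y)+O(1)$ and sum exactly $Nt'_x$. To do so, round the counts down, place the spare points at zero, and move a bounded number of points from zero to $\eta$ or $-\eta$.
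- Permute the list uniformly, add $(X\tau^0)_x$, and use the result as column $z$.

Every such table satisfies Condition 1 exactly, with $\tau=\tau^0+\Delta_h$. For large $N$ it satisfies Condition 2 with constant $2C_1$. By Hoeffding's inequality and a union bound over cells, all its empirical profiles are within $2\epsilon$ of the $\Pi_x$ with probability tending to one.

After averaging over tables, the observed arm vectors are independent of each other and of the assignment. The mass function of each differs from that in Step 1 by $O(|\mathbb M|/N)$, and the latter is bounded away from zero. The squared Hellinger distance between the two joint laws is therefore $O(Q|\mathbb M|^2/N^2)=o(1)$. The assignment acts only as auxiliary randomization.

**Step 3: conclusion.** Apply (S1) to $T_N=(\tilde\gamma-c^\top\tau^0)/v$ and the loss $\ell(\cdot/\sqrt{1+\epsilon})$. The loss is bounded, so we may use the random tables in place of $P_{N,h}$ and discard those with atypical profiles. For all large $N$, some remaining table satisfies
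$$\mathbb E\,\ell\{(\tilde\gamma-\gamma)/v_*\}\ge\mathbb E\,\ell(Z/\sqrt{1+\epsilon})-\epsilon,$$
and has $\|\tau-\tau^0\|\le N^{-1/2}\log N$. The constant $C_1$ does not depend on $\epsilon$. Letting $\epsilon\to0$ slowly enough with $N$ gives the required sequence. ∎

### A.4. Proof of Theorem 2

**Step 1: sample and population weights.** Write $k_u=k(u,\cdot)$. The map $u\mapsto k_u\in\mathcal H$ and its first two derivatives are bounded. Define the $\mathcal H$-valued functions
$$\omega(e)=\frac1n\sum_jk_{e_{-j}},\qquad \psi(e)=\frac1n\sum_je_jk_{e_{-j}},$$
so that $\psi_w=\langle w,\psi\rangle$.

Fix a cell and omit its subscript. Let $\hat\omega$, $\hat\psi$ and $\hat\Sigma$ be the cell averages of $\omega$, $\psi$ and $n\psi\otimes\psi$ at $\hat e_z$. Then $\hat w=(\hat\Sigma+\lambda)^{-1}\hat\omega$. The average weight in the cell is $\hat J=\langle\hat w,\hat\omega\rangle$. It is positive because $\langle1,\hat\omega\rangle=1$ implies $\hat\omega\ne0$. The weighted cell mean is $\hat\mu=\bar y+\langle\hat w,\hat\psi\rangle/\hat J$. Collecting the cells gives
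$$\hat\gamma-\gamma=\sum_xa_x(\hat J)(\hat\mu_x-\mu_x),\qquad \hat v^2=V(\hat J).$$

Let $e_z=y_z-\mu_x\mathbf 1$. Let $\omega_0$ and $\Sigma$ be the cell averages of $\mathbb E_0\omega(e_z)$ and $n\mathbb E_0\{\psi(e_z)\otimes\psi(e_z)\}$. Put $w=(\Sigma+\lambda)^{-1}\omega_0$ and $J=\langle w,\omega_0\rangle$. With expectations under $\Pi_{N,x}$,
$$J=\max_{w'\in\mathcal H}\{2\mathbb Ew'-n\mathbb E\psi_{w'}^2-\lambda\|w'\|^2\}=\langle w,\Sigma w\rangle+\lambda\|w\|^2.\tag{S2}$$
Let $\bar\sigma^2$ be the average variance of the $F_z$ in the cell. Constant weights, for which $\|1\|\le1$, give a lower bound on $J$, and (4) gives an upper bound:
$$(\bar\sigma^2+\lambda)^{-1}\le J\le C_0,\qquad \|w\|\le C\lambda^{-1/2}.\tag{S3}$$

**Step 2: linearization.** Let $\dot\psi(e)$ be the derivative of $\psi(e-t\mathbf1)$ at $t=0$. It equals $-\omega(e)$ plus terms of the form $e_j$ times a bounded function of $e_{-j}$. Those terms have $\mathbb E_0$-mean zero, so $\mathbb E_0\dot\psi=-\mathbb E_0\omega$.

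Consider the following functions of $e_z$: its mean, its sample variance, $\|e_z\|^2$, $\omega$, $\psi$, $\dot\psi$ and $\psi\otimes\psi$. For each, take the norm of the difference between its cell average and the $\mathbb E_0$-mean of that average, using the Hilbert–Schmidt norm for operators. Let $\delta_x$ be the sum of these norms. Condition 2 and Lemma S1(i) give $\mathbb E\delta_x^2\le C/m$. Consequently,
$$\sum_x\delta_x^2=O_P(H/m),\qquad \lambda^{-3}H/\sqrt m=K^32^{(3|\mathcal A|-K)/2}\to0,\tag{S4}$$
where the limit uses Condition 1. In particular, $\lambda^{-3}\max_x\delta_x=o_P(1)$.

Put $t=\bar y-\mu$, and let $\bar\psi$ be the cell average of $\psi(e_z)$. Both have norm at most $\delta$. When $\delta\le1$, Taylor's theorem gives
$$\|\hat\omega-\omega_0\|+\|\hat\Sigma-\Sigma\|\le C\delta,\qquad \|\hat\psi+t\hat\omega-\bar\psi\|\le C\delta^2 .$$
The resolvent identity then gives $\|\hat w-w\|+|\hat J-J|\le C\delta/\lambda^2$. Since $\hat\mu-\mu=\langle\hat w,\hat\psi+t\hat\omega\rangle/\hat J$, with probability tending to one all cells satisfy
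$$|\hat\mu_x-\mu_x-\xi_x|\le C\delta_x^2/\lambda^3,\qquad \xi_x=\langle w_x,\bar\psi_x\rangle/J_x .$$

Write $a=a(J)$. For vectors $u$ with entries in $[C^{-1},C]$, the identity $X^\top X=HI$ implies $\|a(u)\|\asymp\|c\|/\sqrt H$ and $\|a(u)-a\|\le C\|u-J\|_\infty\|a\|$. Therefore
$$\Big|\hat\gamma-\gamma-\sum_xa_x\xi_x\Big|\le C\|a\|\lambda^{-3}\sum_x\delta_x^2=o_P\{V(J)^{1/2}\},$$
by (S4) and $V(J)\asymp\|a\|^2/m$. Also $\max_x|\hat J_x/J_x-1|=o_P(1)$, so $\hat v^2/V(J)\to1$ in probability.

**Step 3: parts (i) and (ii).** We have $\sum_xa_x\xi_x/V(J)^{1/2}=\sum_z\phi_z$, where
$$\phi_z=\frac{a_x\,\psi_{w_x}(e_z)}{mJ_xV(J)^{1/2}}\qquad(z\in x).$$
These functions have $\mathbb E_0$-mean zero. By (S2) and (1),
$$\sum_z\mathbb E_0\phi_z^2=\frac1{nmV(J)}\sum_x\frac{a_x^2\langle w_x,\Sigma_xw_x\rangle}{J_x^2}\le1 .$$
By (S3), their 4-size is at most $B=C(\lambda m)^{-1/2}$, and $NB^4\le CK^2N/m^2\to0$. Lemma S2 proves (i).

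Taking $a^{\mathrm R}$ in (1) gives
$$V(J)\le\frac1{nm}\sum_x(a_x^{\mathrm R})^2/J_x .\tag{S5}$$
By (S3), $1/J_x\le\bar\sigma_x^2+\lambda\le\bar S_x+\delta_x+\lambda$. The $\bar S_x$ are uniformly bounded away from zero with probability tending to one, so (ii) follows.

**Step 4: part (iii).** Fix $\Pi\in\mathcal P$, and let $q$ be the law of $e_{-1}$. The space $\mathcal H$ is dense among symmetric functions in $L^2(q)$. Indeed, if a symmetric $h$ is orthogonal to $\mathcal H$, the finite signed measure $h\,dq$ has zero convolution with a Gaussian, and its Fourier transform vanishes.

The objective in (2) is continuous on $L^2(q)$, because
$$\mathbb E\psi_w^2\le\mathbb E(\sigma^2w^2)\le C\,\mathbb Ew^2 .\tag{S6}$$
Hence some fixed $w\in\mathcal H$ comes within any given $\epsilon$ of $I_n(\Pi)$. This weight is bounded and continuous, so the bound on fourth moments makes its objective weakly continuous in the profile. Since $\mathcal P$ is finite and $\lambda\to0$, (S2) and Condition 3 give
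$$\liminf\ \min_x\{J_x-I_n(\Pi_x)\}\ge0 .$$
Thus $V(J)\le\{1+o(1)\}v_*^2$. The comparison with RLS follows from (S5), since $\bar S_x=1/I_1(\Pi_x)+o_P(1)$ uniformly. Finally, part (i) yields $\limsup\mathbb P(|\hat\gamma-\gamma|\ge uv_*)\le\mathbb P(|Z|\ge u)$ for every $u>0$. Integrating over the level sets of $\ell$ gives the risk bound. ∎

### A.5. Proof of Theorem 3

Put $d=n-1$. In this section, constants depend only on $n$ and $L$.

**Step 1: lower bounds.** Rescaling $w$ in (2) and using the first inequality in (S6) gives
$$I_n\ge\frac{(\mathbb Ew)^2}{n\,\mathbb E(\sigma^2w^2)} .$$
Take $w_b(u)=(1+\|u\|^2)^{-b/2}$. Jensen's inequality and the density bound give
$$\mathbb E(w_b\mid F)\gtrsim\sigma^{-b},\qquad \mathbb E(w_b^2\mid F)\le(L/\sigma)^d\int_{\|u\|\le\sigma}w_b(u)^2\,du+\sigma^{-2b}.$$
For $b=2$, the last expression is $O(\sigma^{-d})$ if $d\le3$, $O(\sigma^{-4}\log\kappa)$ if $d=4$, and $O(\sigma^{-4})$ if $d\ge5$. This proves the lower bounds for $n\ge5$. For $1\le d\le3$ it gives
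$$I_n\gtrsim I_\infty^2/\mathbb E\sigma^{2-d}.\tag{S7}$$

For $d=1,2$, multiply (S7) by $I_n\ge I_1\ge1/\kappa$ to obtain $I_n^2\gtrsim I_\infty^2\kappa^{-(4-d)/2}$. For $d=3$, the choice $b=1$ has $\mathbb E(w_1^2\mid F)\lesssim\sigma^{-2}$. Hence $I_n\gtrsim(\mathbb E\sigma^{-1})^2\ge\kappa^{-1/2}\mathbb E\sigma^{-1}$, and multiplying by (S7) gives $I_n^2\gtrsim I_\infty^2\kappa^{-1/2}$. For $d=0$, simply $I_1\ge1/\kappa\ge I_\infty/\kappa$.

The remaining steps use normal profiles, for which (5) applies.

**Step 2: upper bounds for $n\le4$.** Give variance $1$ probability $\pi=\kappa^{-d/4}/2$, and variance $\kappa$ probability $1-\pi$. Let $f_1$ and $f_\kappa$ be the corresponding normal densities on $\mathbb R^d$, both read as $1$ if $d=0$. Then $f_1/f_\kappa\le\kappa^{d/2}$, and
$$I_n=\int\frac{\{\pi f_1+(1-\pi)f_\kappa\}^2}{\pi f_1+\kappa(1-\pi)f_\kappa}\le\frac2\kappa\Big(\frac{\pi^2\kappa^{d/2}}{1-\pi}+1\Big)\le\frac3\kappa .$$
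Since $I_\infty\ge\pi$, we get $I_n/I_\infty\le6\kappa^{-(5-n)/4}$.

**Step 3: a formula for $n\ge5$.** Let $\nu$ be the law of $\log\sigma^2$ under the tilted measure $\sigma^{-2}d\Pi/I_\infty$. Every law on $[0,\log\kappa]$ arises in this way. Let $\zeta_d$ be the density of $\log\chi_d^2$, and put $\tilde\zeta_d(y)=e^{-2y}\zeta_d(y)$. Note that $e^{-y}\zeta_d(y)=\zeta_{d-2}(y)/(d-2)$.

The optimal weight is radial, so write it as $w(u)=h(\log\|u\|^2)/\|u\|^2$. Then
$$\mathbb Ew=\frac{I_\infty}{d-2}\int h\,(\nu*\zeta_{d-2}),\qquad \mathbb E(\sigma^2w^2)=I_\infty\int h^2\,(\nu*\tilde\zeta_d).$$
Maximizing $2\mathbb Ew-\mathbb E(\sigma^2w^2)$ pointwise in $h$ yields
$$\frac{I_n}{I_\infty}=\frac1{(d-2)^2}\int\frac{(\nu*\zeta_{d-2})^2}{\nu*\tilde\zeta_d}.\tag{S8}$$

**Step 4: the case $n=5$.** Here $\tilde\zeta_4(y)=\mathbb P(\log\chi_2^2>y)/4$. Thus $\nu*\tilde\zeta_4=(\bar\nu*\zeta_2)/4$, where $\bar\nu$ is the survival function of $\nu$. Choose $\bar\nu(y)=(1-y/\log\kappa)^2$ on $[0,\log\kappa]$. By (S8) and the Cauchy–Schwarz inequality inside the convolution,
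$$\frac{I_5}{I_\infty}=\int\frac{(\nu*\zeta_2)^2}{\bar\nu*\zeta_2}\le\int_0^{\log\kappa}\frac{\bar\nu'(y)^2}{\bar\nu(y)}\,dy=\frac4{\log\kappa}.$$

**Step 5: the case $n\ge6$.** Now $\tilde\zeta_d=\zeta_{d-4}/\{(d-2)(d-4)\}$, so (S8) becomes
$$\frac{I_n}{I_\infty}=\frac{n-5}{n-3}\int r^2\,(\nu*\zeta_{d-4}),\qquad r=\frac{\nu*\zeta_{d-2}}{\nu*\zeta_{d-4}} .$$
The integral is at least one by Jensen's inequality.

Take $\nu$ uniform on $[0,\log\kappa]$. As $\kappa\to\infty$, both convolutions are within $o(1)$ of $\nu$ in total variation, so $r\to1$ in $L^1(\nu*\zeta_{d-4})$. Let $S\sim\nu$ and $U\sim\chi^2_{d-4}$ be independent. Then
$$r(S+\log U)=\mathbb E\{U/(d-4)\mid S+\log U\},$$
so $r$ is bounded in $L^4$ uniformly in $\kappa$. Hence $r\to1$ in $L^2$, and the integral tends to one. The infimum over normal profiles is nonincreasing in $\kappa$, so it decreases to $(n-5)/(n-3)$. Together with $I_n\le I_\infty$, this completes the proof. ∎
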